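\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{A_*}
\newcommand{\whA}{\widehat{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
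\newcommand{\mS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}

\title{Learning Censored Linear Dynamics:\\ A Short Proof via Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{plevrakis} proved that a stable linear dynamical system can be learned in polynomial time from one censored trajectory. In this model the state $x_t\in\R^d$ is recorded only when it lies in a set $\mS_t$, which is accessed through a membership oracle. The proof analyzes a projected online Newton method that switches between two kinds of gradients.

We give a short, self-contained proof of this result, using a simpler estimator. For each observed transition, we draw one \emph{decoy} for the next state from a ridge-regression forecast that ignores the censoring. We keep the decoys that would have been observable, and fit one logistic regression to tell the true states from the decoys. The guarantee is somewhat stronger than the original one. If a constant fraction of the $T$ transitions is observed, the error is $O(d/\sqrt T)$, with no logarithmic factor and no term for the steps with small survival probability.
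\end{abstract}

\section{Introduction}

Consider a system that evolves as
\[
x_{t+1}=\sA x_t+w_t,\qquad w_t\sim\mN(0,I),
\]
where $\sA\in\R^{d\times d}$ is unknown. If the whole trajectory is available, least squares recovers $\sA$ at a nearly optimal rate \citep{simchowitz}. Under \emph{censoring}, the state $x_t$ is available only when it falls in an observable set $\mS_t$. The noise in the observed transitions is then biased, and least squares can be inconsistent. The likelihood accounts for the bias, but it contains Gaussian integrals over sets to which we only have oracle access.

\citet{plevrakis} gave the first efficient algorithm for this problem, under three assumptions: the system is stable, a constant fraction of the states is observed, and, apart from $L$ exceptional steps, an observed state has a constant chance of being followed by another one. The resulting error is $\widetilde O(\sqrt{(d^2+dL)/T})$. We are not aware of any other proof of this theorem.

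\subsection*{Our Contributions}

We reprove the theorem with the same model, the same oracle, the same norm, and polynomial dependence on the censoring parameters. The simplification comes from changing the algorithm. We make no new claim about the original one.

\paragraph{Our algorithm.} Suppose that the true next state and a random decoy both lie in the observable set, and we are asked which is which. The odds do not depend on the set, and their logarithm is affine in $\sA$. So $\sA$ can be estimated by logistic regression. This takes one oracle call per observed transition, and no knowledge of the censoring parameters.

\paragraph{Our analysis.} We show that one convex function has a small gradient at $\sA$ and is curved around $\sA$. The gradient bound is a second-moment calculation. The curvature comes from the regret bound for ridge regression and a standard bound on the number of random points in a slab, and we prove both. We use no estimate on the mean, covariance or tails of a truncated Gaussian, and no lemma of \citet{plevrakis}. Beyond elementary probability, we quote only the Sauer--Shelah bound for half-spaces and, for the running time, the ellipsoid method.

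\subsection{Further Related Work}

\paragraph{Censored and Truncated Statistics.} Efficient estimation with a membership oracle, for independent data, is due to \citet{dgtz18,dgtz19}. Recent work treats unknown truncation sets \citep{lmz,vw}, and linear systems whose coordinates are missing independently of the state \citep{rtw}. From \citet{plevrakis} we keep three ideas: using only consecutive observations, using least squares as a rough guide, and lower-bounding the covariance of all large subsets of the trajectory at once.

\paragraph{Noise-Contrastive Estimation.} Fitting an unnormalized model by discriminating data from noise is the method of \citet{gh}. Our objective is its ranking version with one negative sample \citep{jozefowicz,mc}. \citet{rdc} apply noise-contrastive estimation to i.i.d.\ truncated Gaussians, and pairwise symmetry was used for truncated regression by \citet{hp}. The method is known to be sensitive to the noise distribution \citep{lpsr}, which is sometimes learned from the data \citep{gao}. What we add is that an online forecaster supplies a provably adequate noise distribution, despite censoring and dependence.

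\paragraph{Online Regression and Small-Ball Bounds.} Lemma~\ref{lem:regret} is the known log-loss bound for Bayesian linear regression \citep{kn}; for the identity behind it, see \citet{aw} and \citet{zk}. Turning such a bound into closeness of densities through an exponential moment is standard \citep[Appendix A.3]{fkqr}. Counting points in slabs by VC theory is the small-ball argument of \citet{km}. We combine it with classical blocking \citep{yu}.

\section{Notation}

We write $[T]=\{1,\dots,T\}$. The Euclidean norm of a vector and the spectral norm of a matrix are both denoted by $\|\cdot\|$. For matrices, $\langle A,B\rangle=\tr(A^\top B)$, and $\|A\|_\Sigma=\|A\Sigma^{1/2}\|_F$ for $\Sigma\succ0$. Logarithms are natural. Running time counts operations on real numbers, Gaussian samples and oracle calls. Bounding the Gaussian density by its maximum gives
\begin{equation}\label{eq:gauss}
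\Pr[|g|\le\eta]\le\eta/\sigma\qquad\text{for } g\sim\mN(\mu,\sigma^2),\ \mu\in\R,\ \eta>0.
\end{equation}

\section{The Censored Model, and the Main Theorem}

Let $x_0=0$ and $x_{t+1}=\sA x_t+w_t$ for $0\le t\le T$, with i.i.d.\ $w_t\sim\mN(0,I)$. At time $t$, the learner receives a membership oracle for a measurable set $\mS_t\subseteq\R^d$, and receives $x_t$ exactly when $x_t\in\mS_t$. The sets may be random and may react to the trajectory, but they do not anticipate the noise: $w_t$ is independent of $(x_1,\dots,x_t,\mS_1,\dots,\mS_{t+1})$.\footnote{This is the form in which \citet{plevrakis} uses the conditional independence of $x_{t+1}$ and $\mS_{t+1}$; see the proof of Proposition 3.1 in the arXiv version.} Let $p_t$ be the mass of $\mS_{t+1}$ under $\mN(\sA x_t,I)$, called the survival probability, and let
\[
\mO=\{t\in[T]:x_t\in\mS_t\},\qquad
\mP=\{t\in\mO:x_{t+1}\in\mS_{t+1}\},\qquad
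\mB(\alpha)=\{t\in\mO:p_t<\alpha\}.
\]

\begin{assumption}\label{a:stable}
$\sA=U\Lambda U^{-1}$ with $\Lambda$ diagonal (possibly complex), and the spectral radius $\rho$ of $\sA$ is less than one. We write $\kappa=\|U\|\|U^{-1}\|$.
\end{assumption}
\begin{assumption}\label{a:obs}
For some $\beta\in(0,1)$, we have $|\mO|\ge\beta T$ with probability $1-o(1)$.
\end{assumption}
\begin{assumption}\label{a:surv}
For some $\alpha\in(0,1)$ and $L\ge0$, we have $|\mB(\alpha)|\le L$ with probability $1-o(1)$.
\end{assumption}

As in the original statement, $T$ is understood to be large enough that the two $o(1)$ terms are small. For concreteness, we take their sum to be at most $1/200$. The error is measured using the controllability Gramian: $\Gamma_t=\sum_{j=0}^{t-1}\sA^j(\sA^j)^\top$ and $\Gamma=\Gamma_T$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds with $C_{\alpha,\beta}=(2/(\alpha\beta))^c$. Suppose that Assumptions \ref{a:stable}--\ref{a:surv} hold and
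\[
T\ge C_{\alpha,\beta}\left(\log^2(2\kappa T)\Big(d^2+\frac{d}{1-\rho}\Big)+L\right).
\]
Then, with probability at least $99\%$, Algorithm~\ref{alg} stops in $\poly(d,T)$ time and its output satisfies
\[
\|\whA-\sA\|_{\Gamma}\le C_{\alpha,\beta}\sqrt{d^2/T}.
\]
\end{theorem}

\begin{remark}
This implies the guarantee in Theorem 1 of \citet{plevrakis}. That theorem has $dL$ in place of $L$ in the condition on $T$. Its error bound has $d^2+dL$ in place of $d^2$, and a further factor polylogarithmic in $T$ and $\kappa$. It also assumes that $\alpha,\beta$ are known and that $\Ex|\mB(\alpha)|\le L$, which we do not need.
\end{remark}

\section{Learning from Paired Observations}

Assumptions \ref{a:obs} and \ref{a:surv} serve only to ensure that $\mP$ is large (Section~\ref{sec:main}). The following theorem does not use them. We have not optimized its exponents.

\begin{theorem}\label{thm:pairs}
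Suppose that Assumption~\ref{a:stable} holds, $0<\eps\le1/100$, and
\begin{equation}\label{eq:T}
T\ge\eps^{-150}\log^2(2\kappa T)\Big(d^2+\frac d{1-\rho}\Big).
\end{equation}
Then, outside an event of probability at most $7\eps$, Algorithm~\ref{alg} stops in $\poly(d,T)$ time and
\[
|\mP|\ge\eps T\quad\Longrightarrow\quad\|\whA-\sA\|_\Gamma\le\eps^{-72}d/\sqrt T.
\]
\end{theorem}

\subsection{Existing Techniques and their Cost}

A stochastic gradient of the truncated likelihood at a matrix $A$ requires a sample from $\mN(Ax_t,I)$ conditioned on $\mS_{t+1}$. At the current iterate, this set can have exponentially small mass. \citet{plevrakis} therefore tests the mass at every step, and changes the gradient when the mass is small. The analysis must show progress in both cases, control the steps where the test errs or $p_t$ is small, and construct a confidence ellipsoid to confine the iterates.

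\subsection{Our Approach}

We sample before we optimize, and we discard every sample that misses the set. The objective is then an explicit convex function, and there are no iterates to track. Unbiasedness of its gradient is needed at the single point $\sA$, where it holds however poor the samples are. Moreover, no term of a convex sum can reduce the curvature. Hence it suffices that the samples be good on a $\poly(\eps)$ fraction of the steps, and the algorithm need not know which ones.

\subsection{Logistic Regression against Decoys}

Write $y_t=x_{t+1}$, and let $R=e^{\sqrt T/d}$. This radius is large enough to exceed $\|\sA\|_F$, and our bounds depend only on its logarithm. Ridge regression on the pairs before time $t$ gives
\begin{equation}\label{eq:ridge}
V_t=R^{-2}I+\sum_{j\in\mP,\,j<t}x_jx_j^\top,\qquad
A_t=\Big(\sum_{j\in\mP,\,j<t}y_jx_j^\top\Big)V_t^{-1},\qquad
\sigma_t^2=1+x_t^\top V_t^{-1}x_t.
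\end{equation}
The \emph{forecast} $h_t$ is the density of $\mN(A_tx_t,\sigma_t^2I)$. The \emph{decoy} is $z_t=A_tx_t+\sigma_t\xi_t$, where the $\xi_t\sim\mN(0,I)$ are i.i.d.\ and independent of the trajectory and the sets. Under a candidate matrix $A$, the log-odds that $y_t$ is the state and $z_t$ the decoy, rather than the reverse, are
\begin{equation}\label{eq:odds}
s_t(A)=\tfrac12\|z_t-Ax_t\|^2-\tfrac12\|y_t-Ax_t\|^2+\log\frac{h_t(z_t)}{h_t(y_t)}.
\end{equation}
This is an affine function of $A$, with gradient $\Phi_t=(y_t-z_t)x_t^\top$. Let $\psi(s)=\log(1+e^{-s})$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
For each $t\in\mP$, compute \eqref{eq:ridge} and draw the decoy $z_t$.\;
Use the oracles to find $\mK=\{t\in\mP:z_t\in\mS_{t+1}\}$.\;
Let $F(A)=\sum_{t\in\mK}\psi(s_t(A))$.\;
\Return any $\whA$ with $F(\whA)\le1+\min_{\|A\|_F\le R}F(A)$.\;
\caption{Logistic regression against decoys}\label{alg}
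\end{algorithm}

\section{Proof of Theorem \ref{thm:pairs}}

For the analysis, we define $h_t,z_t,s_t,\Phi_t$ by the same formulas for every $t\in[T]$, observed or not. Let $f_t$ be the density of $\mN(\sA x_t,I)$, and let $\mF_t$ be generated by $x_1,\dots,x_t$, $\mS_1,\dots,\mS_{t+1}$ and $\xi_1,\dots,\xi_{t-1}$. Both $f_t$ and $h_t$ are $\mF_t$-measurable. Given $\mF_t$, the pair $(y_t,z_t)$ has density $f_t(y)h_t(z)$.

Assumption~\ref{a:stable} is used only through $\|\sA^j\|\le\kappa\rho^j$. Note that $x_t\sim\mN(0,\Gamma_t)$ and $I\preceq\Gamma_t\preceq\Gamma$ for $t\in[T]$. Condition \eqref{eq:T} gives $\log(2\kappa T)\ge1$, as well as
\begin{equation}\label{eq:small}
d\sqrt T\log(2\kappa T)\le\eps^{75}T
\qquad\text{and}\qquad
R\ge2\kappa T\ge\kappa\sqrt d\ge\|\sA\|_F.
\end{equation}
Since $\Ex\|x_t\|^2\le td\kappa^2$, Markov's inequality shows that the event
\[
\mE=\Big\{\sum_{t=1}^{T+1}\|x_t\|^2\le\kappa^2T^4\Big\}
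\]
fails with probability at most $4d/T^2\le\eps$.

\subsection*{Bound on the Gradient}

\begin{lemma}\label{lem:grad}
$\Ex\|\nabla F(\sA)\Gamma^{-1/2}\|_F^2\le2d^2T$.
\end{lemma}
\begin{proof}
We have $\nabla F(\sA)=-\sum_{t=1}^Tu_tx_t^\top$, where
\[
u_t=\one\{t\in\mK\}\,\omega_t\,(y_t-z_t),\qquad\omega_t=\frac1{1+e^{s_t(\sA)}}\in(0,1).
\]
Condition on $\mF_t$, and assume $t\in\mO$, since otherwise $u_t=0$. At $(y_t,z_t)=(y,z)$ we have $e^{s_t(\sA)}=a/b$, where $a=f_t(y)h_t(z)$ and $b=f_t(z)h_t(y)$. So the density of $(y_t,z_t)$, multiplied by $\omega_t$, is
\[
J(y,z)=\frac{ab}{a+b}\le\frac{\sqrt{ab}}2=\frac12\sqrt{f_t(y)h_t(y)}\sqrt{f_t(z)h_t(z)}.
\]
The function $\sqrt{f_th_t}$ has integral at most one, by Cauchy--Schwarz. It is proportional to a Gaussian density with covariance $2(1+\sigma_t^{-2})^{-1}I\preceq2I$. Using $\omega_t^2\le\omega_t$, we get
\[
\Ex\big[\|u_t\|^2\mid\mF_t\big]\le\iint\|y-z\|^2J(y,z)\,dy\,dz\le\tfrac12\cdot4d=2d.
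\]
Since $J(y,z)=J(z,y)$, we also get
\[
\Ex[u_t\mid\mF_t]=\iint_{\mS_{t+1}\times\mS_{t+1}}(y-z)J(y,z)\,dy\,dz=0.
\]
Thus the matrices $u_tx_t^\top\Gamma^{-1/2}$ are martingale differences, and their second moments add. The total is at most $2d\sum_t\Ex\|\Gamma^{-1/2}x_t\|^2=2d\sum_t\tr(\Gamma^{-1}\Gamma_t)\le2d^2T$.
\end{proof}

\subsection*{Quality of the Decoys}

Let $\ell_t=\log\big(f_t(y_t)/h_t(y_t)\big)$. The next lemma is deterministic, so censoring does not affect it.

\begin{lemma}\label{lem:regret}
On $\mE$, we have $\sum_{t\in\mP}\ell_t\le4d\sqrt T$.
\end{lemma}
\begin{proof}
Let $Q_t(A)=R^{-2}\|A\|_F^2+\sum_{j\in\mP,\,j<t}\|y_j-Ax_j\|^2$. Completing the square gives $Q_t(A_t+B)=\min Q_t+\|B\|_{V_t}^2$. For $t\in\mP$ and $e_t=y_t-A_tx_t$, it follows that
\[
\min Q_{t+1}-\min Q_t=\min_B\big\{\|B\|_{V_t}^2+\|e_t-Bx_t\|^2\big\}=\|e_t\|^2/\sigma_t^2,
\]
with the minimum attained at $B=e_tx_t^\top V_t^{-1}/\sigma_t^2$. For such $t$ we also have $\sigma_t^2=\det V_{t+1}/\det V_t$. Now $2\ell_t=\|e_t\|^2/\sigma_t^2-\|w_t\|^2+d\log\sigma_t^2$, so telescoping gives
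\[
2\sum_{t\in\mP}\ell_t=\Big(\min Q_{T+1}-\sum_{t\in\mP}\|w_t\|^2\Big)+d\log\det(R^2V_{T+1}).
\]
Evaluating $Q_{T+1}$ at $\sA$ bounds the first term by $R^{-2}\|\sA\|_F^2\le1$. By \eqref{eq:small}, on $\mE$ the second term is at most $d^2\log(1+R^2\kappa^2T^4)\le6d^2\log R=6d\sqrt T$.
\end{proof}

We now restrict attention to the part of the observable set where the forecast and the truth are comparable, and to the times at which the decoy has a fair chance of landing there:
\[
S_t'=\Big\{y\in\mS_{t+1}:\eps^{10}\le\frac{f_t(y)}{h_t(y)}\le\eps^{-10}\Big\},\qquad
q_t=\int_{S_t'}h_t,\qquad
\mG=\{t\in\mP:y_t\in S_t',\ q_t\ge\eps^{13}\}.
\]
These objects depend on the trajectory and the sets, but not on the $\xi_t$'s.

\begin{lemma}\label{lem:good}
Outside an event of probability at most $2\eps$, if $\mE$ holds and $|\mP|\ge\eps T$, then $|\mG|\ge\eps T/4$.
\end{lemma}
\begin{proof}
We have $\Ex[e^{-\ell_t}\mid\mF_t]=\int h_t=1$ and $\Pr[y_t\in S_t'\mid\mF_t]\le\eps^{-10}q_t$, where $q_t$ is $\mF_t$-measurable. By Markov's inequality, each of the bounds
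\begin{equation}\label{eq:markov}
\sum_{t=1}^Te^{-\ell_t}\le T/\eps,\qquad
\#\{t\in[T]:y_t\in S_t',\ q_t<\eps^{13}\}\le\eps^2T
\end{equation}
fails with probability at most $\eps$. Assume both, together with $\mE$ and $|\mP|\ge\eps T$.

Let $\lambda=\log(1/\eps)\ge3$. The inequality $u\le e^u$ at $u=-\ell_t-2\lambda$ gives $\max(-\ell_t,0)\le2\lambda+\eps^2e^{-\ell_t}$. By Lemma~\ref{lem:regret} and \eqref{eq:small},
\[
\sum_{t\in\mP}|\ell_t|
=\sum_{t\in\mP}\big(\ell_t+2\max(-\ell_t,0)\big)
\le4d\sqrt T+4\lambda|\mP|+2\eps T\le(4\lambda+3)|\mP|\le5\lambda|\mP|.
\]
Hence at least half of the times $t\in\mP$ have $|\ell_t|\le10\lambda$, which means $y_t\in S_t'$. The second bound in \eqref{eq:markov} now gives $|\mG|\ge\eps T/2-\eps^2T\ge\eps T/4$.
\end{proof}

\subsection*{Bound on the Curvature}

We use the following standard claim twice, first in dimension $d$ and then in dimension $d^2$. Its short proof is in Appendix~\ref{app}.

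\begin{claim}\label{cl:slab}
Let $v_1,\dots,v_n$ be independent random vectors in $\R^D$, not necessarily identically distributed, and let $\eta>0$. Then
\[
\Ex\sup_{a\in\R^D}\sum_{i=1}^n\Big(\one\{|\langle a,v_i\rangle|\le\eta\}-\Pr[|\langle a,v_i\rangle|\le\eta]\Big)\le6\sqrt{nD\log(n+1)}.
\]
\end{claim}

The supremum is nonnegative (take $a=0$), so Markov's inequality applies to it. Call $\Delta\in\R^{d\times d}$ a \emph{direction} if $\|\Delta\|_\Gamma=1$. The next lemma concerns only the uncensored trajectory.

\begin{lemma}\label{lem:states}
Outside an event of probability at most $\eps$, if $\mE$ holds, then every direction $\Delta$ satisfies
\[
\#\{t\in[T]:\|\Delta x_t\|<\eps^3\}\le\eps T/8.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil3\log(2\kappa T)/(1-\rho)\rceil$. Then $\|\sA^k\|\le\kappa e^{-k(1-\rho)}\le1/(\kappa T^3)$, and \eqref{eq:T} gives $kd\log(2\kappa T)\le4\eps^{150}T$. For $k\le t\le T$, let
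\[
\tilde x_t=x_t-\sA^kx_{t-k}=\sum_{j=0}^{k-1}\sA^jw_{t-1-j}\sim\mN(0,\Gamma_k).
\]
On $\mE$, we have $\|x_t-\tilde x_t\|\le1/T\le\eps^2$. Since $\|\Gamma_{T-k}\|\le T\kappa^2$, we also have
\[
\Gamma=\Gamma_k+\sA^k\Gamma_{T-k}(\sA^k)^\top\preceq\Gamma_k+I\preceq2\Gamma_k.
\]
Thus any $a\in\R^d$ with $a^\top\Gamma a=1$ has $\|a\|\le1$ and, by \eqref{eq:gauss}, $\Pr[|\langle a,\tilde x_t\rangle|\le2\eps^2]\le3\eps^2$.

Split $\{k,\dots,T\}$ into residue classes modulo $k$. Each class has at most $T/k$ elements, and its vectors $\tilde x_t$ are independent. Apply Claim~\ref{cl:slab} to each class, with $\eta=2\eps^2$. The sum of the $k$ suprema has mean at most $6\sqrt{Tkd\log(T+1)}\le12\eps^{75}T$, so it is at most $12\eps^{74}T$ with probability at least $1-\eps$. On this event and $\mE$, all $a$ with $a^\top\Gamma a=1$ satisfy
\begin{align*}
\#\{t\in[T]:|\langle a,x_t\rangle|\le\eps^2\}
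&\le k+\#\{k\le t\le T:|\langle a,\tilde x_t\rangle|\le2\eps^2\}\\
&\le k+3\eps^2T+12\eps^{74}T\le4\eps^2T.
\end{align*}
Consequently, any $\mI\subseteq[T]$ with $|\mI|\ge8\eps^2T$ has $\sum_{t\in\mI}x_tx_t^\top\succeq\frac12\eps^4|\mI|\,\Gamma$. For every direction $\Delta$, this gives $\sum_{t\in\mI}\|\Delta x_t\|^2\ge\frac12\eps^4|\mI|>\eps^6|\mI|$. So the set $\{t:\|\Delta x_t\|<\eps^3\}$ has fewer than $8\eps^2T\le\eps T/8$ elements.
\end{proof}

\begin{lemma}\label{lem:curv}
Fix a trajectory and sets for which $|\mG|\ge\eps T/4$ and the conclusion of Lemma~\ref{lem:states} holds. With probability at least $1-\eps$ over the decoys, for all directions $\Delta$ and all $r\in[0,1]$,
\[
F(\sA+r\Delta)\ge F(\sA)+r\langle\nabla F(\sA),\Delta\rangle+\eps^{70}Tr^2.
\]
\end{lemma}
\begin{proof}
With the trajectory and the sets fixed, the matrices $v_t=\one\{t\in\mG,\ z_t\in S_t'\}\,\Phi_t$ are independent. For any direction $\Delta$, at least $\eps T/8$ times $t\in\mG$ have $\|\Delta x_t\|\ge\eps^3$. At each of them, $\langle\Delta,\Phi_t\rangle=\langle\Delta x_t,y_t-z_t\rangle$ is Gaussian with standard deviation $\sigma_t\|\Delta x_t\|\ge\eps^3$. By \eqref{eq:gauss},
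\[
\Pr\big[|\langle\Delta,v_t\rangle|>\eps^{17}\big]\ge q_t-\eps^{14}\ge\eps^{13}/2.
\]
These probabilities sum to at least $\eps^{14}T/16\ge2\eps^{15}T$. Apply Claim~\ref{cl:slab} with $D=d^2$, and then \eqref{eq:small}. With probability at least $1-\eps$, every direction $\Delta$ satisfies
\begin{equation}\label{eq:count}
\#\{t:|\langle\Delta,v_t\rangle|>\eps^{17}\}\ge2\eps^{15}T-6\eps^{-1}d\sqrt{T\log(T+1)}\ge\eps^{15}T.
\end{equation}
A time counted in \eqref{eq:count} lies in $\mP$ and has $y_t,z_t\in S_t'$. Therefore it lies in $\mK$, and
\[
|s_t(\sA)|=\Big|\log\frac{f_t(y_t)}{h_t(y_t)}-\log\frac{f_t(z_t)}{h_t(z_t)}\Big|\le20\log(1/\eps).
\]

Let $H(s,b)=\psi(s+b)-\psi(s)-b\psi'(s)$. By convexity, $H(s,b)$ is nonnegative and grows as $b$ moves away from zero. Also, $\psi''(s)\ge e^{-|s|}/4\ge2\eps^{21}$ whenever $|s|\le20\log(1/\eps)+1$. So Taylor's theorem gives $H(s,b)\ge\eps^{21}\min(1,b^2)$ for $|s|\le20\log(1/\eps)$. Keeping only the times counted in \eqref{eq:count},
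\begin{align*}
F(\sA+r\Delta)-F(\sA)-r\langle\nabla F(\sA),\Delta\rangle
&=\sum_{t\in\mK}H\big(s_t(\sA),r\langle\Delta,\Phi_t\rangle\big)\\
&\ge\eps^{15}T\cdot\eps^{21}\cdot(r\eps^{17})^2=\eps^{70}Tr^2.\qedhere
\end{align*}
\end{proof}

\subsection*{Error and Running Time}

By Lemma~\ref{lem:grad} and Markov's inequality, each of the bounds
\[
\|\nabla F(\sA)\Gamma^{-1/2}\|_F\le d\sqrt T/\eps,\qquad\sum_{t=1}^T\|\xi_t\|^2\le T^3
\]
fails with probability at most $\eps$. We exclude these two failures, the complement of $\mE$, and the exceptional events of Lemmas \ref{lem:good}, \ref{lem:states} and \ref{lem:curv}. The total probability excluded is at most $7\eps$.

\paragraph{Error.} Suppose $|\mP|\ge\eps T$, so that Lemma~\ref{lem:curv} applies. Let $r=\eps^{-72}d/\sqrt T$, which is at most one by \eqref{eq:small}. For every direction $\Delta$, Cauchy--Schwarz gives $|\langle\nabla F(\sA),\Delta\rangle|\le d\sqrt T/\eps$, and hence
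\[
F(\sA+r\Delta)-F(\sA)\ge\eps^{70}Tr^2-rd\sqrt T/\eps=(\eps^{-74}-\eps^{-73})d^2>1.
\]
The convex set $\{A:F(A)\le F(\sA)+1\}$ thus contains $\sA$ and misses the sphere $\|A-\sA\|_\Gamma=r$, so it lies inside that sphere. It contains $\whA$, because $\|\sA\|_F\le R$. Therefore $\|\whA-\sA\|_\Gamma\le r$.

\paragraph{Running time.} Only the last line of Algorithm~\ref{alg} needs comment. Consider a convex function with values in $[-M,M]$, $M\ge1$, on a Euclidean ball in $\R^n$. The ellipsoid method (bisection, if $n=1$) minimizes it to additive error one in $O(n^2\log(2M))$ iterations. Each iteration uses one value, one gradient and $\poly(n)$ further operations \citep[Theorem 2.4]{bubeck}.

Here $\|x_t\|$, $\|\xi_t\|$ and $\|V_t^{-1}\|$ are at most $R^2$, and $\sigma_t\ge1$. So \eqref{eq:ridge} and \eqref{eq:odds} give $0\le F\le R^{O(1)}$ on the ball $\|A\|_F\le R$, with an absolute constant in the exponent. Thus $O(d^4\log R)=O(d^3\sqrt T)$ iterations suffice. This proves Theorem~\ref{thm:pairs}.\qed

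\section{The Number of Pairs and Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $\eps=\alpha\beta/2000$. If $c$ is a large enough absolute constant, then $C_{\alpha,\beta}\ge\eps^{-150}$. The hypothesis on $T$ then implies both \eqref{eq:T} and $L\le\beta T/2$. The quantity
\[
Z=|\mP|-\sum_{t\in\mO}p_t=\sum_{t=1}^T\one\{t\in\mO\}\big(\one\{x_{t+1}\in\mS_{t+1}\}-p_t\big)
\]
is a sum of martingale differences, each of variance at most $1/4$. By Chebyshev's inequality, $Z\ge-\alpha\beta T/4$ except with probability at most $4/(\alpha^2\beta^2T)\le\eps$. On this event and those of Assumptions \ref{a:obs} and \ref{a:surv},
\[
|\mP|\ge\alpha\big(|\mO|-|\mB(\alpha)|\big)+Z\ge\alpha\beta T/4\ge\eps T.
\]
Theorem~\ref{thm:pairs} now gives the stated running time and error. The probability of failure is at most $8\eps+1/200<1/100$.\qed

\section{Conclusion and Future Work}

A censored linear system can be learned with one pass of ridge regression and one logistic regression. The only property of the censoring that enters the error bound is the fraction of observed transitions. We mention two questions.
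\begin{itemize}
\item What is the optimal dependence on this fraction? Our exponents are large, and several decoys per transition might help.
\item Does this estimator achieve the spectral-norm bound $\|(\whA-\sA)\Gamma^{1/2}\|\le\widetilde O(\sqrt{d/T})$? Such a bound for censored systems was left open by \citet{plevrakis}, and our argument does not give it.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Azoury and Warmuth(2001)]{aw}
K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43(3):211--246, 2001.

\bibitem[Bubeck(2015)]{bubeck}
S.~Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015.

\bibitem[Daskalakis et~al.(2018)]{dgtz18}
C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Efficient statistics, in high dimensions, from truncated samples. In \emph{FOCS}, 2018.

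\bibitem[Daskalakis et~al.(2019)]{dgtz19}
C.~Daskalakis, T.~Gouleakis, C.~Tzamos, and M.~Zampetakis. Computationally and statistically efficient truncated regression. In \emph{COLT}, 2019.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Foster et~al.(2021)]{fkqr}
D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Gao et~al.(2020)]{gao}
R.~Gao, E.~Nijkamp, D.~Kingma, Z.~Xu, A.~Dai, and Y.~N. Wu. Flow contrastive estimation of energy-based models. In \emph{CVPR}, 2020.

\bibitem[Gutmann and Hyv\"arinen(2012)]{gh}
M.~Gutmann and A.~Hyv\"arinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{Journal of Machine Learning Research}, 13, 2012.

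\bibitem[Honor\'e and Powell(1994)]{hp}
B.~Honor\'e and J.~Powell. Pairwise difference estimators of censored and truncated regression models. \emph{Journal of Econometrics}, 64, 1994.

\bibitem[Jozefowicz et~al.(2016)]{jozefowicz}
R.~Jozefowicz, O.~Vinyals, M.~Schuster, N.~Shazeer, and Y.~Wu. Exploring the limits of language modeling. arXiv:1602.02410, 2016.

\bibitem[Kakade and Ng(2004)]{kn}
S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem[Koltchinskii and Mendelson(2015)]{km}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015. arXiv:1312.3580.

\bibitem[Lee et~al.(2022)]{lpsr}
H.~Lee, C.~Pabbaraju, A.~Sevekari, and A.~Risteski. Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189, 2022.

\bibitem[Lee et~al.(2024)]{lmz}
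J.~H. Lee, A.~Mehrotra, and M.~Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In \emph{FOCS}, 2024.

\bibitem[Ma and Collins(2018)]{mc}
Z.~Ma and M.~Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In \emph{EMNLP}, 2018. arXiv:1809.01812.

\bibitem[Plevrakis(2021)]{plevrakis}
O.~Plevrakis. Learning from censored and dependent data: The case of linear dynamics. In \emph{COLT}, PMLR 134:3771--3787, 2021. arXiv:2104.05087.

\bibitem[Riou-Durand and Chopin(2018)]{rdc}
L.~Riou-Durand and N.~Chopin. Noise contrastive estimation: Asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.

\bibitem[Ruwanpathirana et~al.(2026)]{rtw}
A.~K. Ruwanpathirana, H.~Tyagi, and S.~G.~W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.

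\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In \emph{COLT}, 2018.

\bibitem[V\'ari-Kakas and Wiedmer(2026)]{vw}
A.~V\'ari-Kakas and M.~Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.

\bibitem[Yu(1994)]{yu}
B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22(1), 1994.

\bibitem[Zhdanov and Kalnishkan(2011)]{zk}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

\end{thebibliography}

\appendix
\section{Proof of Claim \ref{cl:slab}}\label{app}

Let $\chi_a(v)=\one\{|\langle a,v\rangle|\le\eta\}$. Take an independent copy $(v_i')$ of the sequence $(v_i)$, and independent uniform signs $\tau_i$. The pairs $(v_i,v_i')$ are independent, and each is exchangeable. By Jensen's inequality, the expectation in the claim is therefore at most
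\[
\Ex\sup_a\sum_i\big(\chi_a(v_i)-\chi_a(v_i')\big)
=\Ex\sup_a\sum_i\tau_i\big(\chi_a(v_i)-\chi_a(v_i')\big)
\le2\,\Ex\sup_a\sum_i\tau_i\chi_a(v_i).
\]
Half-spaces in $\R^D$ have VC dimension $D+1$, so by the Sauer--Shelah lemma they cut out at most $(n+1)^{D+1}$ subsets of any $n$ points \citep[Chapter 13]{dgl}. A slab is an intersection of two half-spaces. Hence, given the $v_i$'s, the last supremum is a maximum of at most $M=(n+1)^{2D+2}$ sums $X$, each of at most $n$ independent signs.

Each such sum satisfies $\Ex e^{\theta X}\le e^{n\theta^2/2}$ for $\theta>0$. By Jensen's inequality, the maximum has mean at most $\inf_{\theta>0}(\theta^{-1}\log M+n\theta/2)=\sqrt{2n\log M}$. Finally, $2\sqrt{2n\log M}\le6\sqrt{nD\log(n+1)}$.\qed

\end{document}
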